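# Asymptotically Tight Additive Error for Fair Correlation Clustering in General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schwartz and Zats [APPROX'22] proved that, unless P = NP, fair disagreement minimization has no finite approximation in general graphs. With three colors this holds even if the color ratios may be violated by any constant factor $B$. Their reductions only separate cost zero from positive cost. We determine, asymptotically in $B$, what fraction of the total edge weight an efficient algorithm must give up.

1. For every fixed number $k\ge2$ of colors, the fraction is $(2\pm o(1))/B$. The lower bound is an NP-hardness result for instances with a fair clustering of cost zero.
2. When the number of colors is part of the input, the fraction is $\Theta(1/\sqrt{B\log B})$. This lower bound assumes the Unique Games Conjecture, and holds even if the algorithm may also lose any constant factor.

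The matching algorithms are randomized. They require that the input can be split into sufficiently many fair clusters.

**Keywords and phrases** Correlation Clustering, Fairness, Hardness of Approximation, Semi-Definite Programming

## 1 Introduction

An instance of `Correlation-Clustering` is a graph $G=(V,E^+\cup E^-)$ on $n$ vertices with non-negative edge weights $w$. A clustering is a partition of $V$. Its *cost* is the weight of its disagreements: the $+$ edges it separates and the $-$ edges it does not.

In the fair version, $V$ is divided into colors $V_1,\dots,V_k$ with $|V_i|=hp_i$, where the ratios $p_1:\ldots:p_k$ are in lowest terms. The *share* of color $i$ in a set $C$ is $x_i(C)=|C\cap V_i|/|V_i|$. A clustering is *$B$-fair* if
$$x_i(C)\le B\cdot x_j(C)\qquad\text{for every cluster $C$ and all colors } i,j,$$
and *fair* if it is $1$-fair. `Fair-Min-Disagreement` asks for a fair clustering of minimum cost, and we denote this cost by $OPT$.

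Schwartz and Zats [19] studied this problem in general graphs. They showed that deciding whether $OPT=0$ is NP-hard for two colors. For three colors, they showed that no finite approximation is possible even when the output only has to be $B$-fair (our $B$ is their $1+\varepsilon$). For the complementary problem, `Fair-Max-Agreement`, they gave constant approximations.

These results leave open how well one can recover a fair clustering with few or no disagreements. The hardness proofs of [19] show only that some edge must be violated, so they allow an algorithm that violates a $1/n$ fraction of the weight. We ask what fraction is unavoidable, and how it decreases as fairness is relaxed.

### 1.1 Our Results and Techniques

We call a randomized polynomial time algorithm an *$(\alpha,\gamma,B)$-approximation* if it always outputs a $B$-fair clustering, with expected cost at most
$$\alpha\cdot OPT+\gamma\cdot w(E).$$
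When $OPT=0$, such an algorithm obtains a $1-\gamma$ fraction of the optimum of `Fair-Max-Agreement`.

Our first theorem extends the bi-criteria hardness of [19] to two colors and makes it quantitative.

▶ **Theorem 1.** *Fix $k\ge2$, ratios $p_1:\ldots:p_k$ and $\eta>0$. For every sufficiently large constant $B$, it is NP-hard to distinguish instances with $OPT=0$ from instances in which every $B$-fair clustering costs at least $(2-\eta)\,w(E)/B$.*

Thus, unless NP = RP, $\gamma\ge(2-\eta)/B$ is necessary for every $\alpha$, even one that grows with $n$. By monotonicity, a constant fraction of the weight is also lost for every smaller $B$, including exact fairness.

With many colors the loss is polynomially larger.

▶ **Theorem 2.** *There is $c_0>0$ such that the following holds for every sufficiently large constant $B$ and every $\delta>0$, on instances with $k\le n^\delta$ colors and ratios $1:\ldots:1$.*

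1. *It is NP-hard to distinguish $OPT=0$ from the case that every $B$-fair clustering costs at least $B^{-1+c_0}\,w(E)$.*
2. *Assuming the Unique Games Conjecture, it is NP-hard to distinguish $OPT\le\delta\, w(E)$ from the case that every $B$-fair clustering costs at least $0.85\,w(E)/\sqrt{B\ln B}$.*

Since $\delta$ is arbitrary, the second part bounds $\gamma$ for every constant $\alpha$. A proof of the Unique Games Conjecture has recently been announced [17]. We keep the assumption explicit.

Next we show that Theorem 1 and the second part of Theorem 2 are tight. The algorithms need $h=n/\sum_ip_i$ to be large. This holds in the regime $\sum_ip_i=o(n)$ emphasized in [19], and for our hard instances.

▶ **Theorem 3.** *For fixed $k\ge2$ and $B\ge9$, instances with $h\ge h_0(k,B)$ admit an $(|E|,\ 2/B+O(1/B^2),\ B)$-approximation. For $k=2$ the factor $|E|$ can be replaced by $O(\log n)$.*

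▶ **Theorem 4.** *For $B\ge2$, any number of colors and any ratios with $h\ge B\ln B$, one can compute in randomized polynomial time a $B$-fair clustering of expected cost*
$$O\Big(\log B\cdot\sqrt{OPT\cdot w(E)}+\frac{w(E)}{\sqrt{B\log B}}\Big).$$
*In particular, this is an $\big(O(\sqrt B\log^{5/2}B),\ O(1/\sqrt{B\log B}),\ B\big)$-approximation.*

For many colors we do not determine the leading constant. We also do not know whether the second part of Theorem 2 holds with $OPT=0$.

The lower bounds use fairness to charge for opening clusters. A cluster that holds a $1/q$ share of some color needs a $1/(qB)$ share of every color, and we arrange that obtaining this share cuts $+$ edges. Giving each vertex of a $q$-colorable graph its own color makes $r$ clusters cost about $r/(qB)$. For $q\approx\ln B$, it is hard to use $r\approx\sqrt B$ clusters much better than a random assignment does, and a random assignment costs $1/r$. Balancing the two terms gives $1/\sqrt{B\ln B}$.

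The algorithm of Theorem 4 exploits the converse. A fair clustering has at most $1/t$ clusters of share at least $t$. So the vertices whose clusters are expensive to repair induce a graph of $-$ edges that is nearly colorable with few colors. We express this for all scales $t$ in a single semi-definite program. The next example shows that the logarithmic gain depends on the existence of a good *fair* solution.

▶ **Proposition 5.** *For every $B$ there are instances, with $h$ arbitrarily large, that have an unconstrained clustering of cost zero, but in which every $B$-fair clustering costs at least $(\sqrt2-o(1))\,w(E)/\sqrt B$.*

### 1.2 Related Work

Without fairness, disagreement minimization in general graphs has an $O(\log n)$-approximation [7, 8]. Approximation algorithms for the fair problem in complete graphs appear in [1, 2, 3]. Casel et al. [6] study exact and relaxed fairness in forests, and Blaha et al. [4] study structural parameters. The closest work to ours is [19], and we know of no earlier tight bounds on additive error in general graphs. The study of guarantees for nearly satisfiable instances goes back to Zwick [20].

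We use several known tools. The rounding step is that of Frieze and Jerrum [12]. The use of negative correlation to save colors comes from [12, 14], and spreading constraints come from [10]. Gap amplification by graph products goes back to Garey and Johnson [13]. Lemma 12 is the `Max-`$q$`-Cut` reduction of Khot, Kindler, Mossel and O'Donnell [15], analyzed with a theorem of Dinur, Mossel and Regev [9].

### 1.3 Preliminaries

Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $B\to\infty$. We write $s(C)=\max_ix_i(C)$. In a fair clustering all shares of a cluster coincide, and we call their common value the share of the cluster.

For an auxiliary graph $H$ of total edge weight $1$ and $S\subseteq V(H)$, let $\mu(S)=|S|/|V(H)|$, and let $e(S)$ be the weight of the edges inside $S$.

A *clique* always consists of equally weighted $+$ edges. Given a clustering, the *home* of a clique is a cluster that contains the most of its vertices.

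▶ **Observation 6.** *If a fraction $z$ of a clique lies outside its home, then at least a $\max\{z,\,2z(1-z)\}$ fraction of its weight is in disagreement.*

**Proof.** If the clique is split into fractions $f_C$, the separated fraction of pairs is at least $1-\sum_C f_C^2\ge1-\max_C f_C=z$. The pairs with exactly one endpoint at home give the second bound. ◀

## 2 Algorithms for Fair-Min-Disagreement

Both algorithms first compute a clustering that need not be fair, and then repair it. Say that color $i$ is *scarce* in $C$ if $x_i(C)<4s(C)/(B-1)$. For a clustering $\mathcal D$ let
$$\Lambda(\mathcal D)=\max_i\sum_{C\in\mathcal D:\ i\text{ scarce in }C}s(C).$$

▶ **Lemma 7.** *A clustering $\mathcal D$ with at most $r$ clusters can be turned efficiently into a $B$-fair clustering, increasing the expected cost by at most $2d\cdot w(E)$, where $d=\Lambda(\mathcal D)/(B-1)+2r/h$.*

**Proof.** If $d>1/2$, return the single cluster $V$. Otherwise let $j_C=\lceil h\,s(C)/(B-1)\rceil$ for each cluster $C$. In every set $C\cap V_i$, mark $\lfloor d\,|C\cap V_i|\rfloor$ uniformly random vertices. The number of marked vertices of color $i$ is at least
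$$dhp_i-r\ \ge\ \big(h\Lambda(\mathcal D)/(B-1)+r\big)p_i .$$
This suffices to assign $j_Cp_i$ of them to every cluster $C$ in which $i$ is scarce or $j_C=1$. All other vertices stay where they are.

Every color now has share at least $j_C/h$ in $C$. This is clear if $C$ was assigned vertices of that color. Otherwise $j_C\ge2$ and $i$ is not scarce, so $j_C/h\le2s(C)/(B-1)\le x_i(C)/2$, and at least half of $C\cap V_i$ is unmarked.

Every share in $C$ is also at most $s(C)+j_C/h\le Bj_C/h$. Hence the result is $B$-fair. Each vertex moves with probability at most $d$, which gives the bound on the cost. ◀

### 2.1 Case Study – A Fixed Number of Colors

**Proof of Theorem 3.** Let $C_1^*,C_2^*,\dots$ be an optimal fair clustering, with shares $t_1,t_2,\dots$. We make two guesses. The algorithm tries all of the polynomially many possibilities and keeps the cheapest output.

First, guess the set of edges of weight at most $OPT$ and delete them. There are at most $|E|+1$ possibilities, and the deleted edges weigh at most $|E|\cdot OPT$. The optimum agrees with every remaining edge. So each connected component of the remaining $+$ edges lies inside one $C^*_j$.

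Let $r=\lceil B^2\rceil$ and $\xi=1/(kB^4r^2)$. Call a component $K$ *big* if $s(K)\ge\xi$, and *small* otherwise. There are at most $k/\xi$ big components. Second, guess how the optimum partitions them, and let $G_j$ be the union of those in $C_j^*$.

The clustering $\mathcal D$ consists of the non-empty sets $G_j$ and of $r$ new clusters. Each small component joins a uniformly random new cluster, independently. The only remaining edges that can be violated are $-$ edges between distinct small components, and each is violated with probability $1/r$.

Let $z_i$ be the share of color $i$ in the union of the small components. Its share in a given new cluster has mean $z_i/r$ and variance at most $\xi/r$. By Chebyshev's inequality and a union bound, with probability at least $1-1/B^2$ all these shares are within $1/(Br)$ of their means. The complementary event contributes at most $w(E)/B^2$ to the expected cost, so assume it does not occur.

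Then $s(C)\le(1+1/B)/r$ for every new cluster, and $\sum_js(G_j)\le\sum_jt_j=1$. Consider a color $i$.

- If $z_i\ge10/B$, its share in each new cluster is at least $9/(Br)$, so it is scarce in none of them. Its sum in the definition of $\Lambda$ is at most $1$.
- If $z_i<10/B$ and $i$ is scarce in $G_j$, then $x_i(G_j)<t_j/2$. So the small components inside $C_j^*$ contribute more than $t_j/2$ to $z_i$. These indices $j$ therefore satisfy $\sum t_j\le20/B$, and the sum for color $i$ is at most $1+21/B$.

Thus $\Lambda(\mathcal D)\le1+21/B$. For $h\ge B^2(r+k/\xi)$, Lemma 7 gives the claimed bound.

For $k=2$, start instead from an unconstrained $O(\log n)$-approximation [7, 8], and merge its clusters independently at random into $r$ clusters. This adds at most $w(E)/r$ to the expected cost. A color can be scarce in $C$ only if the other color attains $s(C)$. Hence $\Lambda\le1$, and Lemma 7 applies again. ◀

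### 2.2 Approximating General Instances

We may assume that $B$ exceeds a large absolute constant, since otherwise the single cluster $V$ satisfies Theorem 4. Set
$$R=\sqrt{B\ln B},\qquad L=\lceil\log_2\ln B\rceil,\qquad r_\ell=\lceil4^{\ell-L}R\rceil,\qquad \sigma_\ell=32\cdot2^{-\ell}\qquad(0\le\ell\le L).$$

#### 2.2.1 The Relaxation

The relaxation has a unit vector $\mathbf v_u$ for each vertex, and we write $\rho_{uv}=\mathbf v_u\cdot\mathbf v_v$. It also has variables $y_e\in[0,1]$ and $b_{u,\ell}\in[0,1]$ for $0\le\ell<L$. Here $y_e$ indicates a disagreement, and $b_{u,\ell}$ indicates that the cluster of $u$ has share at least $2^{-\ell}$.

We minimize $\sum_ew(e)y_e$ subject to the following constraints, for all $\ell<L$:
$$2y_e\ge1-\rho_{uv},\qquad y_e\ge|b_{u,\ell}-b_{v,\ell}|\qquad\forall e=(u,v)\in E^+,\tag{1}$$
$$2y_e\ge\rho_{uv},\qquad 2y_e\ge\rho_{uv}+2^{-\ell}(b_{u,\ell}+b_{v,\ell}-1)\qquad\forall e=(u,v)\in E^-,\tag{2}$$
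$$\frac1{|V_i|}\sum_{v\in V_i}\max\{\rho_{uv}-b_{u,\ell},\,0\}\le2^{-\ell}\qquad\forall i,\ \forall u\in V_i.\tag{3}$$
This is a semi-definite program of polynomial size. We treat its solution as exact, since a sufficiently small error $1/\mathrm{poly}(B)$ affects only constants.

▶ **Lemma 8.** *The value of the relaxation is at most $OPT$.*

**Proof.** Let $t_1,t_2,\dots$ be the shares of an optimal fair clustering. Consider the matrix with diagonal entries $1$ and off-diagonal entries $-\min\{t_j,t_{j'}\}$. Since $\sum_j t_j=1$, it is diagonally dominant, so it is the Gram matrix of unit vectors. Give each vertex the vector of its cluster, and give $b$ and $y$ their intended values.

Constraints (1) and (2) hold whenever $y_e=1$, and (1) holds inside a cluster. For a separated $-$ edge we have $\rho_{uv}\le0$, and $\rho_{uv}\le-2^{-\ell}$ if $b_{u,\ell}=b_{v,\ell}=1$. This gives (2).

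The left side of (3) is $0$ if $b_{u,\ell}=1$. Otherwise it equals the share of the cluster of $u$, which is below $2^{-\ell}$. ◀

#### 2.2.2 Rounding

Let $\mathbf g_1,\dots,\mathbf g_r$ be independent standard Gaussian vectors, and let $J_r(\mathbf a)=\arg\max_j\mathbf g_j\cdot\mathbf a$. The following estimates are proved in Appendix A.

▶ **Lemma 9.** *Let $\mathbf a,\mathbf a',\mathbf a''$ be unit vectors, let $\omega=\mathbf a\cdot\mathbf a'$, and let $r\ge3$.*

1. $\Pr[J_r(\mathbf a)\ne J_r(\mathbf a')]=O(\sqrt{1-\omega}\,\log r)$.
2. *If $\omega\le1/\ln r$, then $\Pr[J_r(\mathbf a)=J_r(\mathbf a')]=O(r^{-1+\min\{\omega,0\}})$.*
3. *If all three inner products are at most $1/9$, then $\Pr[J_r(\mathbf a)=J_r(\mathbf a')=J_r(\mathbf a'')]=O(r^{-1.2})$.*

Let $\psi(\rho)=(\rho+19\rho^{47})/20$. By the Schur product theorem there are unit vectors $\mathbf a_u$ with $\mathbf a_u\cdot\mathbf a_v=\psi(\rho_{uv})$. The function $\psi$ is increasing, and on $[-1,1]$ it satisfies
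$$1-\psi(\rho)\le47(1-\rho),\qquad\psi(\tfrac{15}{16})\le\tfrac19,\qquad\psi(\rho)\le\rho\ \text{ for }\rho\ge0,\qquad\psi(\rho)\le\tfrac{\rho}{20}\ \text{ for }\rho\le0.$$

**Algorithm 1** Rounding by scales.

1. Solve the relaxation and compute the vectors $\mathbf a_u$.
2. Choose $\theta$ uniformly in $[3/4,7/8]$. The *scale* of $u$ is the least $\ell$ with $b_{u,\ell}\ge\theta$, or $L$ if there is none.
3. For each $\ell$, split the vertices of scale $\ell$ into clusters according to $J_{r_\ell}(\mathbf a_u)$.
4. For a cluster $C$ of scale $\ell$, say that $C\cap V_i$ *overflows* if $x_i(C)>3\sigma_\ell$. Move all overflowing sets to one extra cluster.
5. Apply Lemma 7.

▶ **Lemma 10.** *Every vertex is moved in step 4 with probability $O(1/R)$.*

**Proof.** Fix $\theta$, and let $u\in V_i$ have scale $\ell$. Call two vertices *near* if their inner product $\rho$ exceeds $15/16$.

Every vertex $v\in V_i$ of scale $\ell$ is near at most a $\sigma_\ell$ fraction of $V_i$. This is trivial for $\ell=0$. For $\ell\ge1$ we have $b_{v,\ell-1}<7/8$, so each near vertex contributes at least $1/16$ to the sum in (3) for the index $\ell-1$.

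Let $Z$ be the fraction of pairs $(v,v')\in V_i^2$ such that $u,v,v'$ lie in one cluster after step 3 and no two of them are near. By Lemma 9(3), $\mathbb E[Z]=O(r_\ell^{-1.2})$. If $u$ is moved, then choosing first $v$ and then $v'$ shows that $Z\ge2\sigma_\ell\cdot\sigma_\ell$.

By Markov's inequality, $u$ is moved with probability $O(4^Lr_\ell^{-1.2})$. This is $O(1/R)$, because $r_\ell\ge R/4^L$ and $4^L=O(\log^2B)$. ◀

**Proof of Theorem 4.** We first show that each edge $e=(u,v)$ is in disagreement after step 3 with probability
$$O(\sqrt{y_e}\,\log B+1/R).\tag{4}$$

Let $e\in E^+$. By (1), its endpoints receive different scales with probability at most $8Ly_e$. If their scales agree, then by (1) and Lemma 9(1) they are separated with probability $O(\sqrt{y_e}\log B)$.

Let $e\in E^-$. If $y_e>2^{-L-3}$, then (4) is trivial. Assume otherwise, and fix $\theta$. The edge can be violated only if its endpoints have the same scale $\ell$.

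- If $\ell=L$, then (2) gives $\psi(\rho_{uv})\le2^{-L-2}\le1/\ln r_L$. By Lemma 9(2) the probability is $O(1/R)$.
- If $\ell<L$, then $b_{u,\ell},b_{v,\ell}\ge3/4$. So (2) gives $\rho_{uv}\le-2^{-\ell-2}$, and $\psi(\rho_{uv})\le-2^{-\ell}/80$. Also $\ln r_\ell\ge(\ln B)/3\ge2^L/6$. By Lemma 9(2) the probability is
$$O\big(R^{-1}\cdot4^{L-\ell}\exp(-2^{L-\ell}/480)\big)=O(1/R).$$

This proves (4). By Cauchy–Schwarz and Lemmas 8 and 10, the clustering $\mathcal D$ obtained in step 4 has expected cost $O\big(\log B\sqrt{OPT\cdot w(E)}+w(E)/R\big)$.

The clustering $\mathcal D$ has $O(R)$ clusters, and
$$\Lambda(\mathcal D)\le\sum_{C\in\mathcal D}s(C)\le1+\sum_{\ell=0}^L3\sigma_\ell r_\ell=O(R/\ln B).$$
Since $h\ge B\ln B=R^2$, step 5 adds $O(w(E)/R)$ to the expected cost.

The last claim of the theorem follows from $\log B\sqrt{OPT\cdot w(E)}\le R\log^2B\cdot OPT+w(E)/R$. ◀

## 3 Hardness of Fair-Min-Disagreement

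We reduce from two gap versions of graph coloring, which are derived from known results in Appendices B and C. In both, $H$ is a loopless graph of total weight $1$ whose vertices have equal weighted degrees.

▶ **Lemma 11.** *There is $c\in(0,1/2]$ such that the following holds for every integer $d\ge1$. Let $q=3^d$, $\eta_d=3(1-c)^d$ and $\beta_d=12^{-3d}/7$. It is NP-hard to distinguish between these cases.*

- *Yes: $V(H)$ can be partitioned into $q$ independent sets of equal size.*
- *No: $e(S)\ge\beta_d$ whenever $\mu(S)\ge\eta_d/q$.*

*In both cases $q$ divides $|V(H)|$.*

▶ **Lemma 12.** *Assume the Unique Games Conjecture. For all $q\ge3$ and $\delta>0$, it is NP-hard to distinguish between these cases.*

- *Yes: $q$ independent sets cover at least a $1-\delta$ fraction of $V(H)$.*
- *No: $e(S)\ge\mu(S)^{2+2/(q-2)}-\delta$ for every $S$.*

All instances below have $w(E)=1$, and $N=|V(H)|$.

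**Proof of Theorem 1.** Choose $\lambda\in(0,1)$ with $2(1-\lambda)^3\ge2-\eta$, and $d$ with $\eta_d\le\lambda$. Given $H$ from Lemma 11, we build an instance with $|V_i|=p_iN$.

- Color 1 consists of $q$ cliques of equal size and weight, with total weight $1-\lambda$.
- Color 2 consists of $p_2$ disjoint copies of $H$, labeled $-$, each of weight $\lambda/p_2$.
- All other vertices are isolated.

In the Yes case, let cluster $j$ contain the $j$th clique, the $j$th independent set of each copy of $H$, and a $1/q$ fraction of every other color. This clustering is fair and has cost zero.

In the No case, consider a $B$-fair clustering, and let $z_j$ be the fraction of clique $j$ outside its home. If some cluster has $x_2(C)\ge\eta_d/q$, then it contains at least this fraction of some copy of $H$, and the cost is at least $\lambda\beta_d/p_2$. If some $z_j>\lambda$, the cost is at least $(1-\lambda)\lambda/q$. Neither bound depends on $B$, so both exceed $2/B$ for large $B$.

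Otherwise, the at most $q$ homes together contain at most a $\lambda$ fraction of color 2. By $B$-fairness, the other clusters contain at least a $(1-\lambda)/B$ fraction of color 1. Hence $\frac1q\sum_jz_j\ge(1-\lambda)/B$. By Observation 6 the cost is at least
$$(1-\lambda)\cdot\frac1q\sum_j2z_j(1-z_j)\ \ge\ \frac{2(1-\lambda)^3}B.\qquad◀$$

We turn to many colors. Given $H$, integers $q\ge1$ and $M\ge2$, and $\nu=1/\ln B$, we define an instance $G(H,q)$ with $N+1$ colors of $qM$ vertices each.

- Color 0 consists of $q$ cliques $Q_1,\dots,Q_q$ of size $M$, each of weight $(1-\nu)/(2q)$.
- Every $u\in V(H)$ has its own color. It consists of a clique $K_u$ of size $M$ and weight $\nu/N$, together with $(q-1)M$ isolated vertices.
- Every edge $(u,v)$ of $H$ becomes a complete bipartite graph of equally weighted $-$ edges between $K_u$ and $K_v$. Its total weight is $(1-\nu)/2$ times the weight of $(u,v)$.

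Taking $M$ to be a large polynomial in $N$ ensures $k\le n^\delta$.

Any partition $S_1,\dots,S_q$ of $V(H)$ yields a fair clustering. Put $Q_j$ together with the cliques $K_u$ for $u\in S_j$, and use the isolated vertices to bring every share to $1/q$. Therefore
$$OPT\le\tfrac12\sum_{j=1}^qe(S_j).\tag{5}$$
The next lemma is the converse, with a charge for each cluster beyond the first $q$.

▶ **Lemma 13.** *Let $q\le B^{1/4}$, and suppose that $G(H,q)$ has a $B$-fair clustering of cost $\kappa\le2/\sqrt B$. Then for some $r\ge1$ there are disjoint sets $S_1,\dots,S_r$ that cover a $1-o(1)$ fraction of $V(H)$ and satisfy*
$$\kappa\ge(1-o(1))\Big(\frac{\max\{r-q,0\}}{qB}+\frac12\sum_{j=1}^re(S_j)\Big).$$
*In particular, $r=O(q\sqrt B)$.*

**Proof.** Call $u$ *intact* if at most a $\nu$ fraction of $K_u$ lies outside its home. By Observation 6, the fraction of vertices of $H$ that are not intact is at most $\kappa/\nu^2=o(1)$.

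Let $C_1,\dots,C_r$ be the distinct homes of the cliques $K_u$ with $u$ intact. Let $S_j$ be the set of intact vertices whose clique has home $C_j$. The $-$ edges inside these clusters cost at least $\frac12(1-\nu)^3\sum_je(S_j)$.

Each $C_j$ has share at least $(1-\nu)/q$ in some color, and hence share at least $(1-\nu)/(qB)$ in color 0. At least $r-q$ of these clusters are not the home of any $Q_i$. If $z_i$ is the fraction of $Q_i$ outside its home, then
$$\frac1q\sum_iz_i\ge\frac{(1-\nu)\max\{r-q,0\}}{qB}.$$
Observation 6 gives $z_i\le2q\kappa/(1-\nu)=o(1)$ for every $i$. Its second bound then shows that the cliques $Q_i$ cost at least $(1-o(1))\frac1q\sum_iz_i$. Adding the two costs proves the lemma. ◀

**Proof of Theorem 2.** Both claimed bounds are below $2/\sqrt B$ (we take $c_0<1/2$). So in the No cases it suffices to consider clusterings of cost $\kappa\le2/\sqrt B$, to which Lemma 13 applies.

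*Part 1.* Take $H$ from Lemma 11 with $d=\lfloor(\ln B)/16\rfloor$. For large $B$ we have $q\le B^{1/4}$ and $\beta_d\ge B^{-0.47}$. In the Yes case, (5) gives $OPT=0$.

In the No case, every $S_j$ has $\mu(S_j)<\eta_d/q$, since otherwise $\kappa\ge\beta_d/3>2/\sqrt B$. Hence $r\ge(1-o(1))q/\eta_d$ and $\kappa\ge(1-o(1))/(\eta_dB)$. Since $1/\eta_d=B^{\Omega(1)}$, the claim follows.

*Part 2.* We may assume $\delta\le B^{-2}$. Take $H$ from Lemma 12 with $q=\lceil\ln B\rceil$. In the Yes case, distribute the uncovered vertices arbitrarily among the $q$ sets. They touch edges of total weight at most $2\delta$, so (5) gives $OPT\le\delta$.

In the No case, $r=O(\sqrt B\log B)$, so $r^{-2/(q-2)}\ge(1-o(1))/\mathrm e$. By convexity,
$$\sum_je(S_j)\ \ge\ (1-o(1))\,r^{-1-2/(q-2)}-r\delta\ \ge\ \frac{1-o(1)}{\mathrm e\,r}.$$
Lemma 13 and the AM–GM inequality now give
$$\kappa\ \ge\ (1-o(1))\Big(\frac r{qB}+\frac1{2\mathrm e\,r}\Big)-\frac1B\ \ge\ (1-o(1))\sqrt{\frac2{\mathrm e\,B\ln B}}.$$
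Since $\sqrt{2/\mathrm e}>0.857$, this completes the proof. ◀

**Proof of Proposition 5.** Take $G(H,1)$, where $H$ is the uniformly weighted complete graph on $N\ge B^2$ vertices. Making each color a cluster has cost zero.

Since $e(S)\ge\mu(S)^2-1/N$, Lemma 13 shows that a $B$-fair clustering of cost $\kappa\le2/\sqrt B$ satisfies
$$\kappa\ge(1-o(1))\Big(\frac rB+\frac1{2r}\Big)-\frac1B\ge\frac{\sqrt2-o(1)}{\sqrt B}.\qquad◀$$

## A Proof of Lemma 9

We may assume that $r$ is large. Let $X_j=\mathbf g_j\cdot\mathbf a$ and $Y_j=\mathbf g_j\cdot\mathbf a'$. Then $Y=\omega X+\sqrt{1-\omega^2}\,Z$, where $Z$ is a standard Gaussian vector independent of $X$.

Let $\bar\Phi$ be the Gaussian upper tail, and let $T=\sqrt{1.8\ln r}$. The maximum of $r-1$ independent standard Gaussians is below $T$ with probability at most $\exp(-(r-1)\bar\Phi(T))=O(r^{-4})$.

*Part 1.* We may assume $\omega\ge1/2$. If the maximizers of $X$ and $Y$ differ, then the two largest entries of $X$ differ by at most $D=4\sqrt{1-\omega^2}\,\|Z\|_\infty$.

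Given that the second largest entry equals $m$, the largest is a Gaussian conditioned to exceed $m$, whose density is at most $|m|+1$. Since $D$ is independent of $X$, the probability is at most
$$\mathbb E[D]\cdot\mathbb E[\|X\|_\infty+1]=O(\sqrt{1-\omega}\,\log r).$$

*Part 2.* For $\omega\ge0$, Gaussian hypercontractivity states that $\Pr[X\in A,\,Y\in A]\le m^{2/(1+\omega)}$ for every set $A$ of Gaussian measure $m$. Apply this to the $r$ sets on which a given coordinate is largest. The probability is at most $r^{1-2/(1+\omega)}\le r^{-1+2\omega}\le\mathrm e^2/r$.

For $\omega<0$, let $U=\max_{j\ge2}X_j$ and $U'=\max_{j\ge2}Y_j$. We use $\bar\Phi(a+b)\le\bar\Phi(a)\mathrm e^{-ab}$ for $a,b\ge0$. Conditioned on values $U,U'\ge T$,
$$\Pr[X_1\ge U,\ Y_1\ge U']\le\bar\Phi(U)\,\bar\Phi(U'+|\omega|U)\le\bar\Phi(U)\,\bar\Phi(U')\,r^{-|\omega|}.$$
Each of $\bar\Phi(U)$ and $\bar\Phi(U')$ is the minimum of $r-1$ independent uniform variables, so its second moment is at most $2/r^2$. By Cauchy–Schwarz and symmetry, the probability is at most $r\big(2r^{-2-|\omega|}+O(r^{-4})\big)=O(r^{-1-|\omega|})$.

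*Part 3.* We have $\|\mathbf a+\mathbf a'+\mathbf a''\|^2\le11/3$. Except with probability $O(r^{-4})$, a common maximizer $j$ satisfies $\mathbf g_j\cdot(\mathbf a+\mathbf a'+\mathbf a'')\ge3T$. The probability that such a $j$ exists is at most $r\exp(-27T^2/22)\le r^{-1.2}$. ◀

## B Proof of Lemma 11

For some $c\in(0,1/2]$, it is NP-hard to distinguish 3-colorable 5-regular graphs $F_0$ from those in which every 3-coloring leaves more than a $2c$ fraction of the edges monochromatic [18, 11].

Let $F$ be the Cartesian product of $F_0$ with a triangle, which is 7-regular. A proper coloring $\chi$ of $F_0$ gives the proper coloring $(v,i)\mapsto\chi(v)+i\bmod3$ of $F$, whose classes have equal size. Conversely, an independent set of $F$ is a proper partial 3-coloring of $F_0$. In the No case it therefore contains at most a $(1-c)/3$ fraction of $V(F)$.

Let $V(H)=V(F)^d$. The weight of an edge $(x,x')$ is its probability in the following experiment. Choose $j\in\{1,\dots,d\}$ uniformly, a uniform common prefix of length $j-1$, a uniform ordered edge $(x_j,x'_j)$ of $F$, and independent uniform suffixes.

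In the Yes case, coloring each coordinate gives $3^d$ independent sets of equal size.

In the No case, induction on $d$ shows that independent sets of $H$ have measure at most $((1-c)/3)^d=\eta_d/(3q)$. Fix $S$, and let $\tau=\eta_d/(3qd)\ge12^{-d}$. Call a non-empty prefix *heavy* if $S$ contains at least a $\tau$ fraction of its extensions. Call a heavy prefix *bad* if replacing its last entry by some neighbor in $F$ gives another heavy prefix.

Delete from $S$ every point that has a prefix that is not heavy. This removes measure at most $d\tau$. Next delete every point that has a bad prefix. If a fraction $m_j$ of the prefixes of length $j$ are bad, then $e(S)\ge\sum_jm_j\tau^2/(7d)$. So the second deletion removes measure at most $7d\,e(S)/\tau^2$.

The remaining set is independent. Therefore
$$\mu(S)\le\frac{2\eta_d}{3q}+\frac{7d\,e(S)}{\tau^2}.$$
If $\mu(S)\ge\eta_d/q$, this gives $e(S)\ge\tau^3/7\ge\beta_d$. ◀

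## C Proof of Lemma 12

We use the following equivalent form of the Unique Games Conjecture [16]. An instance is a distribution on pairs $(a,b)\in A\times A'$ whose marginal on $A$ is uniform, with a permutation $\pi_{ab}$ of $[D]$ for each pair. A labeling $\phi$ satisfies the pair if $\pi_{ab}(\phi(a))=\phi(b)$. For every $\zeta>0$ there is $D$ for which it is NP-hard to distinguish between these cases.

- Some labeling satisfies all pairs at $a$, for at least a $1-\zeta$ fraction of the $a\in A$.
- Every labeling satisfies a random pair with probability at most $\zeta$.

Let $x,x'\in[q]^D$ be random, where the pairs $(x_j,x_j')$ are independent uniform pairs of distinct symbols. By [9, Theorem 3.1] there are $\tau>0$ and $d$, depending only on $q$ and $\delta$, with the following property. If $f:[q]^D\to[0,1]$ has mean $m$ and all its degree-$d$ influences are below $\tau$, then
$$\mathbb E[f(x)f(x')]\ge\Gamma(m)-\delta/2.$$
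Here $\Gamma(m)$ is the probability that two standard Gaussians with correlation $-1/(q-1)$ both lie below their $m$-quantile.

Reverse hypercontractivity [5] states that Gaussians with correlation $-\omega\le0$ both lie in a given set of measure $m$ with probability at least $m^{2/(1-\omega)}$. Hence $\Gamma(m)\ge m^{2+2/(q-2)}$.

Choose $\zeta<\min\{\delta,\ \delta\tau^2/(8d)\}$, and let $V(H)=A\times[q]^D$. To sample an edge, sample $b$, then $a$ and $a'$ independently conditioned on $b$, and join $(a,x\circ\pi_{ab})$ to $(a',x'\circ\pi_{a'b})$. Both endpoints are uniformly distributed, and they are distinct.

In the Yes case, the $q$ sets
$$\{(a,z):\ \text{all pairs at $a$ are satisfied and } z_{\phi(a)}=j\},\qquad j\in[q],$$
are independent and cover at least a $1-\zeta$ fraction of $V(H)$.

In the No case, fix $S$. Let $f_a(z)$ indicate whether $(a,z)\in S$, and let $f_b(x)=\mathbb E_{a\mid b}[f_a(x\circ\pi_{ab})]$. Then $e(S)=\mathbb E_b\,\mathbb E[f_b(x)f_b(x')]$ and $\mu(S)=\mathbb E_b\,\mathbb E[f_b]$.

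Suppose that, with probability at least $\delta/2$ over $b$, the function $f_b$ has a coordinate of degree-$d$ influence at least $\tau$. Label each such $b$ by that coordinate. Label each $a$ by a random one of the at most $2d/\tau$ coordinates whose degree-$d$ influence on $f_a$ is at least $\tau/2$, or arbitrarily if there is none.

By convexity of influences, for each such $b$ the matching coordinate is on the list of $a$ with probability at least $\tau/2$ over $a\mid b$. The labeling thus satisfies a random pair with probability at least $\delta\tau^2/(8d)>\zeta$, a contradiction.

Hence the bound of [9] applies to $f_b$ except with probability $\delta/2$. Jensen's inequality now gives $e(S)\ge\mu(S)^{2+2/(q-2)}-\delta$. ◀
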